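# Local Stability of Distributed Model Predictive Platoon Control with Weighted $\ell_1$ Costs Is Undecidable, with a Sharp Time Headway Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks exactly which communication topologies and cost weights stabilize a platoon under the distributed model predictive control (DMPC) algorithm of Shaham and Padır. We consider local stability behind a constant-speed leader, with vehicle-dependent time headways, timestep $\Delta t$, and cost norm $|p|+\omega|v|$. If $\omega<\Delta t/2$, the horizon is $H\ge4$, and every headway is zero or at least $\Delta t$, then all positive weights are stabilizing on every topology in which each vehicle hears a preceding vehicle. Just below this headway threshold, no exact test exists. For any fixed rational $\eta\in[2/3,1)$, $H\ge6$, and $\omega\le\Delta t/10$, stability is undecidable for platoons with headways in $\{0,\eta\Delta t,\Delta t,\Delta t/\eta\}$. This holds for identical third-order vehicles that each hear at most four others, with tracking weights in $\{1,100,101\}$. Among the exponentially stable platoons of this family, peak error amplification is not bounded by any computable function of the platoon size.

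## I. INTRODUCTION

The first question about a platoon controller is whether it is stable on a given communication topology. For linear feedback, an eigenvalue computation answers this question and often yields explicit gain regions [1]. DMPC is an attractive alternative because it handles constraints and lets vehicles share their intentions. Its stability theory, however, rests mainly on sufficient conditions.

In the standard scheme, all vehicles optimize in parallel against the plans announced at the previous timestep. Dunbar and Murray [2] developed this approach for formations, and Dunbar and Caveney [3] applied it to platoons. Zheng et al. [4] used unsquared norm costs and a neighbor-average terminal constraint on unidirectional topologies. Shaham and Padır [5] admitted links from following vehicles, time headways, and arbitrary norms. They require each vehicle's penalty for changing its plan to be at least the total weight that others place on that plan. They also show that an inequality used to justify earlier matrix-weight conditions is false. This leaves open what the exact condition is.

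Some stability questions have no algorithmic answer. Saturated linear systems can simulate Turing machines [6], and Blondel, Bournez, Koiran, and Tsitsiklis [7] proved that their global stability and nilpotence are undecidable. Löfberg [8] recently proved that global asymptotic stability of constrained linear MPC is undecidable. These results concern global behavior, and the system is built to encode a computation. In a platoon, the vehicle model is fixed and each vehicle solves a convex problem of fixed dimension.

This paper shows that even local stability of such a platoon is undecidable, and locates the headway at which this begins. For a weighted $\ell_1$ norm with a small velocity weight, Theorem 1 shows that no weight condition is needed if each headway is zero or at least one timestep. Theorem 3 shows that no algorithm decides stability once slightly shorter headways are permitted. Only the number of vehicles, the weighted graph, and the assignment of four headway values vary, and the input constraints play no role. The proof turns the exchanged plans into a circuit that simulates the systems of [7]. The main difficulty is that the circuit must behave correctly for all small initial errors, including those that encode no computation.

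## II. PLATOON MODELING

### A. Vehicle Dynamics

Vehicle $0$ is a leader with constant speed $v_0$. Follower $i\in\{1,\dots,N\}$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, and dynamics

$$
p_i^+=p_i+\Delta t\,v_i,\qquad v_i^+=v_i+\Delta t\,a_i,\qquad a_i^+=\Big(1-\frac{\Delta t}{\tau_i}\Big)a_i+\frac{\Delta t}{\tau_i}u_i, \tag{1}
$$

where $\tau_i>\Delta t$. The input lies in a closed interval $\mathcal U_i$ with $0$ in its interior. The input is scaled differently in [5], but we use only that its coefficient is nonzero.

### B. Communication Topology

Let $\mathcal I_i$ be the set of other vehicles that vehicle $i$ hears, and let $\mathcal I_{i,\mathrm{pre}}=\{j\in\mathcal I_i:j<i\}$. We keep the assumption of [5] throughout.

**Assumption 1.** $\mathcal I_{i,\mathrm{pre}}\neq\emptyset$ for every follower $i$.

### C. Platooning Control Objective

As permitted in [5], each follower has its own time headway $h_i\ge0$ and standstill distance $\delta_i$. Define

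$$
\ell_i=\frac{1}{\Delta t}\sum_{k=1}^i h_k,\qquad \kappa_{ij}=\ell_i-\ell_j,\qquad d_{ij}(v)=\Big(\kappa_{ij}\Delta t\,v+\sum_{k=1}^i\delta_k-\sum_{k=1}^j\delta_k,\ 0\Big).
$$

We call $\kappa_{ij}$ the *length* of the link from $j$ to $i$. The desired output is $y_0-d_{i0}(v_0)$, and the desired acceleration is zero. All errors are measured from this motion.

The platoon is *stable* if sufficiently small initial state errors keep all local problems feasible and keep all state errors below any prescribed bound. It is *asymptotically stable* if small errors also converge to zero. It is *exponentially stable* if they are also bounded by a decaying exponential times the initial error. All three notions are local.

## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM

The algorithm is that of [5], with the norm $\|(p,v)\|=|p|+\omega|v|$, where $\omega>0$. The horizon is $H\ge4$ and all weights are positive. At each timestep, vehicle $i$ knows the *assumed* outputs $y_j^a(0),\dots,y_j^a(H)$ for $j\in\mathcal I_i\cup\{i\}$. It minimizes

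$$
\sum_{k=0}^{H-1}\Big[\sum_{j\in\mathcal I_i\cup\{i\}}q_{ij}\big\|y_i^p(k)-y_j^a(k)+d_{ij}(v_i^p(k))\big\|+r_i\,u_i^p(k)^2\Big] \tag{2}
$$

over trajectories of (1) that start at its current state, have inputs in $\mathcal U_i$, and satisfy

$$
y_i^p(H)=\frac1{|\mathcal I_{i,\mathrm{pre}}|}\sum_{j\in\mathcal I_{i,\mathrm{pre}}}\big(y_j^a(H)-d_{ij}(v_j^a(H))\big),\qquad a_i^p(H)=0. \tag{3}
$$

The cost is strictly convex in the inputs, so the optimizer is unique. The vehicle applies the first input. Its next assumed trajectory is the optimal one, shifted by one step and extended with zero input.

The assumed trajectories for the first problem are the zero-input responses from the initial states. The leader announces its true trajectory. The sufficient condition of [5] is $q_{ii}\ge\sum_{j:\,i\in\mathcal I_j}q_{ji}$. We do not impose it.

## IV. STABILITY ANALYSIS

### A. Terminal Constraints and Error Coordinates

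A predicted trajectory is determined by its position errors at steps $0,\dots,H+2$, and its inputs are linear functions of them. The current state fixes steps $0,1,2$, and (3) fixes steps $H,H+1,H+2$. This leaves $m=H-3$ free positions.

Let $E(t)$ be the largest absolute position error at steps $0,\dots,H+1$ of the assumed trajectories at time $t$. Up to constants, $E(t)$ bounds the state errors, and $E(0)$ is bounded by the initial state errors. Call the platoon *settled* if all assumed position errors at steps $H-1,H,H+1$ vanish. By (3), a settled platoon remains settled.

**Lemma 1.** *For each platoon there is a constant $C$ such that, if $E(0)$ is small enough, then for all $t\le N$ the problems are feasible and $E(t)\le CE(0)$. The platoon is settled at time $N$.*

*Proof.* The terminal error of vehicle $i$ is a linear function of the assumed terminal errors of preceding vehicles. By induction on $i$, it vanishes for $t\ge i-1$.

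Setting the free position errors to zero gives inputs of size $O(E(t))$. For small $E(t)$ these inputs are admissible, and their cost is $O(E(t))$. The term $j=i$ of (2) then bounds the optimal free position errors by $O(E(t))$. Thus $E(t+1)=O(E(t))$, and we iterate this finitely many times. ∎

Let $\xi_{j,k}$ be the assumed position error of vehicle $j$ at step $k+1$. We call $\xi_j=(\xi_{j,1},\dots,\xi_{j,m})$ its *message* and call the coordinates *slots*. The leader's message is zero.

Let $z_k$ be the predicted position error of vehicle $i$ at step $k+2$. In a settled platoon,

$$
z_0=\xi_{i,1},\qquad z_{m+1}=0,\qquad \xi_{j,m+1}=\xi_{j,m+2}=0 .
$$

Put $\lambda=\omega/\Delta t$. Up to a constant, (2) equals

$$
\sum_{j\in\mathcal I_i\cup\{i\}}q_{ij}\sum_{k=0}^m\Big(|e_{j,k}|+\lambda\,|z_{k+1}-z_k-\xi_{j,k+2}+\xi_{j,k+1}|\Big)+R_i(z), \tag{4}
$$

where $R_i$ is the quadratic input cost and

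$$
e_{j,k}=(1-\kappa_{ij})z_k+\kappa_{ij}z_{k+1}-\xi_{j,k+1}.
$$

The optimizer $(z_1,\dots,z_m)$ is the next message of vehicle $i$. Slot 1 of a message is the vehicle's actual position error two timesteps later.

### B. Headways of at Least One Timestep

**Theorem 1.** *Suppose $\omega<\Delta t/2$ and every $h_i$ is zero or at least $\Delta t$. Then the platoon is asymptotically stable for every topology satisfying Assumption 1 and all positive weights.*

*Moreover, a settled platoon with $E(t)\le\min_i\bar E_i$ satisfies $E(t+1)\le E(t)$. Here $\bar E_i>0$ depends only on $H,\Delta t,\omega,\tau_i,\mathcal U_i$, and $r_i/q_{ii}$.*

*Proof.* Choose $\bar E_i$ so that, when all predicted position errors have magnitude at most $2\bar E_i$, the inputs are admissible and $|\partial R_i/\partial z_l|<(1-2\lambda)q_{ii}$ for all $l$.

Every link has length $\kappa\ge1$ or $\kappa\le0$, where we count $j=i$ as a link of length zero. Suppose that at some slot $l$ every link satisfies

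$$
\begin{aligned}
e_{j,l-1}&=z_l+(\kappa-1)(z_l-z_{l-1})-\xi_{j,l}>0&&\text{if }\kappa\ge1,\\
e_{j,l}&=z_l+|\kappa|(z_l-z_{l+1})-\xi_{j,l+1}>0&&\text{if }\kappa\le0 .
\end{aligned} \tag{5}
$$

Lowering $z_l$ reduces $|e_{j,l-1}|+|e_{j,l}|$ at rate at least $\kappa-(\kappa-1)=1$ in the first case, and at least $(1+|\kappa|)-|\kappa|=1$ in the second. The velocity terms of the link grow at rate at most $2\lambda$. Hence, within the range fixed above, (5) implies that slightly lowering $z_l$ strictly lowers (4).

Let $0<E=E(t)\le\min_i\bar E_i$, and minimize (4) over $[-2E,2E]^m$. If the largest coordinate $z_l$ of the minimizer exceeded $E$, then (5) would hold, a contradiction. The same argument applies with signs reversed. The minimizer therefore lies in $[-E,E]^m$, and by convexity it is the true optimizer. This proves $E(t+1)\le E(t)$, the case $E=0$ being trivial. Lemma 1 now gives stability.

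The closed-loop map is continuous on this region, because each optimizer is the unique minimizer of a continuous cost over a fixed box. The limit set $\Omega$ of a trajectory is therefore compact, and each of its points has a preimage in $\Omega$. Let $M$ be the maximum of $|\xi_{i,l}|$ over $\Omega$, $i$, and $l$, and suppose $M>0$.

Among the maximizers, choose one with $\ell_i$ smallest and, subject to that, with $l$ largest. Say the entry is $+M$, the other case being symmetric. It is the coordinate $z_l$ of the optimizer at a preimage in $\Omega$. There $z_{l-1}\le M$, and $z_{l+1}<M$ by the choice of $l$. We check each kind of link.

- If $\kappa\ge1$, then $\ell_j<\ell_i$, so $\xi_{j,l}<M$.
- If $\kappa=0$, then $\xi_{j,l+1}<M$ by the choice of $l$.
- If $\kappa<0$, then $\xi_{j,l+1}\le M$ and $|\kappa|(z_l-z_{l+1})>0$.

Thus (5) holds, contradicting optimality. Hence $M=0$, and all errors converge to zero. ∎

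**Remark 1.** If all headways are zero, asymptotic stability holds for every $\omega>0$. Suppose the platoon is settled and all messages vanish above slot $l$. The optimizer is $O(E)$, as in Lemma 1. Setting $z_l,\dots,z_m$ to zero lowers the position terms by $(\sum_jq_{ij})\sum_{k\ge l}|z_k|$. It does not raise the velocity terms, by the triangle inequality, and it changes $R_i$ by $O(E)\sum_{k\ge l}|z_k|$. For small $E$, the next messages therefore vanish above slot $l-1$, so small errors disappear in finitely many steps.

### C. Three Exact Update Laws

For the rest of this section, fix $H\ge6$, $\omega\le\Delta t/10$, a rational $\eta\in[2/3,1)$, and common values of $\tau_i,\mathcal U_i,r_i,\delta_i$. Thus $m\ge3$ and $\lambda\le1/10$. All headways lie in $\{0,\eta\Delta t,\Delta t,\Delta t/\eta\}$.

Each follower has $q_{ii}=1$ and a *weak* link of weight 1 from vehicle $i-1$, so Assumption 1 holds. It also has *strong* links of weight 100. If a weak and a strong link coincide, their weights add. The strong links of a vehicle take one of three forms, each with an associated law.

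- **Forward law $L_\kappa$.** There is one link, from $j$, of length $\kappa\ge2/3$. For $k=1,\dots,m$,
$$z_k=\big(\xi_{j,k}+(\kappa-1)z_{k-1}\big)/\kappa.$$
- **Backward law $L_\kappa$.** There is one link, from $j$, of length $\kappa\le0$. For $k=m,\dots,1$,
$$z_k=\big(\xi_{j,k+1}+|\kappa|z_{k+1}\big)/(1+|\kappa|).$$
- **Median law.** There are three links of length 1, and $z$ is the slotwise median of the three messages.

In particular, $L_1$ copies a message and $L_0$ shifts it down by one slot.

**Lemma 2.** *If such a platoon is settled and $E(t)$ is small enough, these laws give the exact optimizers. This remains true if $\xi_{j,m+1}\ne0$ for some vehicles $j$ whose outgoing strong links all have length 1.*

*Proof.* Let $z$ be given by the law, and perturb it by $\Delta z$, with $\Delta z_0=\Delta z_{m+1}=0$.

The forward law makes $e_{j,0},\dots,e_{j,m-1}$ vanish. Thus $\sum_k|e_{j,k}|$ grows by at least

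$$
\sum_{k=0}^{m-1}\big|\kappa\Delta z_{k+1}+(1-\kappa)\Delta z_k\big|-|1-\kappa||\Delta z_m|\ \ge\ (\kappa-|1-\kappa|)\|\Delta z\|_1\ \ge\ \tfrac13\|\Delta z\|_1 .
$$

The backward law makes $e_{j,1},\dots,e_{j,m}$ vanish. The same estimate gives growth at least $(|1-\kappa|-|\kappa|)\|\Delta z\|_1=\|\Delta z\|_1$. For the median law, the position terms of the three links together grow by at least $\|\Delta z\|_1$.

The velocity terms of a strong link change by at most $200\lambda\|\Delta z\|_1\le20\|\Delta z\|_1$. The weak link has length in $[0,3/2]$, so it and the term $j=i$ together change by at most $3.4\|\Delta z\|_1$. Both $100/3-23.4$ and $100-63.4$ exceed 9. By convexity of $R_i$, the cost (4) therefore grows by at least

$$
\big(9-\|\nabla R_i(z)\|_\infty\big)\|\Delta z\|_1.
$$

Since $z=O(E(t))$, for small $E(t)$ this coefficient is positive and the inputs are admissible.

Finally, on a link of length 1, the only position term containing $\xi_{j,m+1}$ is independent of $z$. The bounds on the remaining terms do not depend on the messages. ∎

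**Remark 2.** Lemma 2 uses the familiar fact that small perturbations do not move a sharp minimum of a polyhedral function [9]. Related exact behavior of $\ell_1$ predictive control is studied in [10].

Applying the three laws to messages of any size defines the *ideal network*. Its update map is continuous, odd, and positively homogeneous. A *signal* is a sequence indexed by $\mathbb Z$ that is bounded on every half-line $(-\infty,t]$.

**Lemma 3.** *Let $\Theta$ be a continuous, positively homogeneous map on a finite-dimensional space. If zero is the only signal satisfying $\xi(t+1)=\Theta(\xi(t))$ for all $t$, then the origin is exponentially stable.*

*Proof.* The numbers $b_k=\max_{|\xi|=1}|\Theta^k(\xi)|$ are submultiplicative, so it suffices to show that some $b_k<1$. Suppose all $b_k\ge1$. Whether or not $(b_k)$ is bounded, there is a constant $C$ such that $\max_{j\le k}b_j\le Cb_k$ for infinitely many $k$.

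For each such $k$, rescale a maximizing trajectory and shift it to end at time 0. It has $k$ steps, is bounded by $C$, and ends at a unit vector. A diagonal subsequence converges to a bounded nonzero trajectory on $(-\infty,0]$. Extending it forward contradicts the hypothesis. ∎

### D. Arithmetic on Messages

A *station* is a maximal group of vehicles with the same $\ell_i$. The leader forms station 0. The first vehicle of each later station, its *head*, has a positive headway, and the others have headway zero. The *gap* between consecutive stations is the difference of their values of $\ell_i$, which is $1$, $\eta$, or $1/\eta$. We may choose the gaps freely and put any number of vehicles in each later station.

The only memory in the three laws is slot 1 of the forward law, whose pole is $1-1/\kappa\in[-1/2,1)$. Each law therefore maps input signals to a unique output signal. This map is causal, time-invariant, and Lipschitz in the supremum norm.

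Give each head a strong forward link from the previous head. All heads then carry the zero signal, so any median can use zero as an input. Each strong link delays a signal by one timestep. We omit these delays from the notation and make sure that paths meeting at a median have equally many links.

Write $\langle\alpha,\beta\rangle$ for the message with $\alpha$ in slot $m-1$, $\beta$ in slot $m$, and zeros elsewhere. A signal $\langle0,\beta\rangle$ is *pure*, with *value* $\beta$. Since $m\ge3$, signals $\langle\alpha,\beta\rangle$ vanish in slot 1 and excite no memory. Hence

$$
L_\kappa\langle\alpha,\beta\rangle=\Big\langle\frac\alpha\kappa,\ \frac\beta\kappa+\frac{(\kappa-1)\alpha}{\kappa^2}\Big\rangle\quad(\kappa\ge\tfrac23),\qquad L_0\langle0,\beta\rangle=\langle\beta,0\rangle. \tag{6}
$$

A *block* is an acyclic network of strong links on consecutive stations. Its inputs are in the first station, its outputs are in the last, and all input-output paths have the same delay. Let $\Psi$ be a positively homogeneous map on a cone of nonnegative vectors. The block *computes* $\Psi$ if pure inputs with values $\varphi$ in the cone give pure outputs with values $g\Psi(\varphi)$, for a known rational $g>0$.

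Concatenating blocks composes their maps. The blocks below are memoryless on pure signals and odd, so at each time they also compute the odd extension of $\Psi$ to the opposite cone.

**Lemma 4.** *One can effectively construct blocks for the following operations, with all other coordinates passed along unchanged:*

1. *copying or discarding a coordinate, or multiplying it by a positive rational;*
2. *appending the minimum of two coordinates;*
3. *appending $(\beta-\alpha)_+$ or $\alpha+\beta$, where the coordinates $\alpha,\beta$ lie in $[0,Mc]$ for a coordinate $c$ and a known integer $M$.*

*Proof.* 1) Copying and discarding use $L_1$. For a rational $\chi>1$, choose positive integers $(k_1,k_2,k_3)$ proportional to $(2\chi,2\chi-2,1)$. Then

$$
k_1(k_2+k_3)=\chi\,(k_1+k_2)k_3 .
$$

Across $k_1+k_2+k_3$ unit gaps, send some coordinates through $L_{k_1+k_2}$ and then $L_{k_3}$. Send the others through $L_{k_1}$ and then $L_{k_2+k_3}$. By (6), the first group gains the factor $\chi$ relative to the second. Exchanging the groups gives the factor $1/\chi$.

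2) Use $\operatorname{med}(\alpha,\beta,0)$ across a unit gap.

3) Use the gaps $1,1,1,\eta,1$. Coordinates that are passed along, including a copy of $c$, cross these gaps one at a time. Suppose first that $\alpha,\beta\le c/4$. After two links and two gaps we have

$$
L_0L_2\langle0,\alpha\rangle=\langle\tfrac\alpha2,0\rangle,\qquad L_1L_1\langle0,\beta\rangle=\langle0,\beta\rangle,\qquad L_2L_0\langle0,c\rangle=\langle\tfrac c2,\tfrac c4\rangle .
$$

Their median is $\langle\alpha/2,\beta\rangle$. Applying $L_\eta$ gives $\eta^{-1}\langle\alpha/2,\beta-\nu\alpha\rangle$, where $\nu=(1-\eta)/(2\eta)>0$. The median of this signal, $\eta^{-1}\langle0,c\rangle$, and zero is $\eta^{-1}\langle0,(\beta-\nu\alpha)_+\rangle$. The other coordinates acquire the same factor $\eta^{-1}$.

Scaling copies of $\alpha$ and $c$ beforehand gives $(\beta-\alpha)_+$ in general. Addition follows from three such subtractions, since $\alpha+\beta=2Mc-((2Mc-\alpha)-\beta)$. ∎

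### E. Restoring Pure Signals

To close a feedback loop, signals must return to the front of the platoon. The backward law then fills their lower slots, and initial errors fill them too. The next network restores purity regardless of what the lower slots contain. In exchange, it clips the values at a threshold that we control only partly.

**Lemma 5.** *There is an acyclic network, the* clipper, *with any given number of inputs in station 4 and the following property. Suppose slot $m$ of each input signal vanishes. Let $\varphi(t)$ be the vector of their slots $m-1$, with first coordinate $c(t)$. Then the outputs lie in the last station, have a common delay, and are pure with values $\hat\varphi(t)/4$, where*

$$
\hat\varphi(t)=\operatorname{med}\big(\varphi(t),\theta(t),0\big)
$$

*coordinatewise, for a scalar $\theta(t)$. There is a rational $\varepsilon_0\in(0,1]$, depending only on $m$ and $\eta$, such that*

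$$
\sup_{t'<t}|c(t')|\le\varepsilon_0c(t)\quad\Longrightarrow\quad\theta(t)\ge\varepsilon_0c(t). \tag{7}
$$

*Proof.* Let the gaps in front of stations $1,2,3$ be $1,\eta,1/\eta$, and let all later gaps be 1. Put $D=2m+4$ and $\rho=1-1/\eta<0$. From each input, start a delay line of $D$ links $L_1$.

*Generating a pure signal.* Suppose a message vanishes above slot $l\ge2$. Its image under a backward law vanishes above slot $l-1$, where it holds a positive multiple of the old slot $l$. Also, $L_\eta$ maps a signal supported in slot 1 to a scalar signal times $(1,\rho,\dots,\rho^{m-1})$.

Consider the following chain of $2m-1$ links, starting on the delay line of $c$:

- $m-2$ backward links, ending in station 1;
- $L_\eta$, to station 2;
- $m-1$ backward links, ending in station 1;
- $L_\eta$, to station 2.

In each backward group, the first link covers the distance and the others are $L_0$. Up to a positive constant determined by the starting station, the output is a signal $Y$ with $Y_k=\rho^{k-1}Y_1$. It is a stable linear filter of $c$ alone. If $c$ vanishes before time $t$, then $Y_m(t)$ is a positive multiple of $\rho^{2m-2}c(t)$, and hence of $c(t)$.

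Build two copies of the chain. Start the first after one link of the delay line. Start the second at the input itself and follow it by $L_0$, noting that

$$
L_0Y=\rho\big(Y-\langle0,Y_m\rangle\big).
$$

Follow both by $L_{1/\eta}$, and put $Z=L_{1/\eta}Y$. After $2m+1$ links, station 3 holds

$$
g_1Z\qquad\text{and}\qquad g_2\big(\langle0,\eta Y_m\rangle-Z\big),
$$

with constants $g_1,g_2>0$. In every slot below $m$, the product of these two signals is nonpositive. Their median with zero, formed in station 4, is therefore pure. Its value is

$$
P=\operatorname{med}\big(g_1Z_m,\ g_2(\eta Y_m-Z_m),\ 0\big).
$$

Set $\theta=P/D$.

*The lower bound.* Suppose $c(t)=1$ and $c$ vanishes earlier. The forward law gives $Z_k=\eta\mu_kY_k$, where $\mu_1=1$ and $\mu_k=1-\eta\mu_{k-1}$. Thus $0<\mu_k<1$ for $k\ge2$. Both $Z_m$ and $\eta Y_m-Z_m$ are positive, so $\theta(t)>0$. Since $\theta(t)$ is a positively homogeneous, Lipschitz function of the history of $c$, (7) holds for small enough $\varepsilon_0$.

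*Clipping.* Applying $L_D$ to the pure signal gives $\langle0,\theta\rangle$ in station $D+4$, after $D-1$ links in total. A further $L_0$ gives $\langle\theta,0\rangle$, aligned with the ends of the delay lines. The median of each delayed input with this signal and zero is $\langle\hat\varphi,0\rangle$, coordinate by coordinate.

Next, $L_2$ gives $\langle\hat\varphi/2,\hat\varphi/4\rangle$ in station $D+7$, after $D+2$ links. Three links $L_1$ bring $\langle0,\theta\rangle$ to the same station with the same delay. Since $\hat\varphi$ lies between $0$ and $\theta$, the median of these two signals and zero is $\langle0,\hat\varphi/4\rangle$. ∎

### F. Undecidability of Platoon Stability

Let $\sigma$ clip each coordinate to $[-1,1]$. A map is *nilpotent* if one of its iterates is identically zero.

**Lemma 6** ([7]). *No algorithm decides, given a square rational matrix $S$, whether $f(\zeta)=\sigma(S\zeta)$ is nilpotent.*

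Near zero $f$ equals $S$, so nilpotence of $f$ implies $S^n=0$, where $n$ is the dimension. This can be checked, so Lemma 6 remains true for matrices with $S^n=0$. Fix such a matrix. Compute a positive integer $K$ so large that $K\|\zeta\|_1<2$ implies $\|S^j\zeta\|_\infty\le1$ for $1\le j\le n$. Then

$$
K\|\zeta\|_1<2\quad\Longrightarrow\quad f^n(\zeta)=0. \tag{8}
$$

Fix an integer $K'\ge3/\varepsilon_0$. For nonnegative $(c,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^n$, put

$$
\bar s=\min(s,c),\qquad \bar w=\min(w,2\bar s\mathbf 1).
$$

If $\bar s=0$, set $\Psi(c,s,w)=0$. Otherwise put $\zeta=\bar w/\bar s-\mathbf 1\in[-1,1]^n$, and define $\Psi(c,s,w)=(c^+,s^+,w^+)$ by

$$
\begin{aligned}
c^+&=2K'\min\big((c-2\bar s)_+,\ \bar s\big),\\
s^+&=\bar s\,\min\big(2,\ K\|\zeta\|_1\big),\\
w^+&=s^+\big(f^n(\zeta)+\mathbf 1\big).
\end{aligned} \tag{9}
$$

Extend $\Psi$ oddly to nonpositive vectors. The pair $(s,w)$ encodes $\zeta$, and the scale $s$ doubles while the orbit of $\zeta$ survives. The coordinate $c$ ends the computation if the clipper ever alters this pair.

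Lemma 4 provides a block that computes $\Psi$. Indeed, $\bar s$ and $\bar w$ need only scaling and minima, and

$$
\bar s\big(f(\zeta)+\mathbf 1\big)=\min\big(2\bar s\mathbf 1,\ (S\bar w-\bar sS\mathbf 1+\bar s\mathbf 1)_+\big),\qquad \bar s|\zeta_l|=(\bar w_l-\bar s)_++(\bar s-\bar w_l)_+ .
$$

The positive part of a rational linear form is obtained by summing its positive and negative terms separately and subtracting once. Iterating the first identity gives $\bar s(f^n(\zeta)+\mathbf 1)$. By (8),

$$
w^+=\big(s^+\mathbf 1+2\bar s(f^n(\zeta)+\mathbf 1)-2\bar s\mathbf 1\big)_+ .
$$

Every operand of an addition or subtraction here is bounded by a computable multiple of $c$, as Lemma 4 requires.

Define the platoon $\mathcal P(S)$ by connecting the following parts, from front to rear:

1. the clipper, with $n+2$ inputs;
2. the block for $\Psi$, whose common factor we denote by $g$;
3. $J$ gaps of size $\eta$, each crossed by $L_\eta$;
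4. a unit gap crossed by $L_1$, leading to $n+2$ vehicles called the *registers*;
5. another unit gap crossed by $L_1$.

Finally, connect the last copies to the clipper inputs by backward links. Their common length is $-b$, where $b=b_0+J\eta\ge1$ and $b_0$ does not depend on $J$. By Lemma 5, the input values $\varphi=(c,s,w)$ of the clipper satisfy

$$
\varphi(t+T)=G\,\Psi\big(\hat\varphi(t)\big),\qquad G=\frac{g\,\eta^{-J}}{4(1+b)}, \tag{10}
$$

where $T$ is the loop delay. Choose $J$ so that $G\ge1/\varepsilon_0$. The whole construction is effective.

**Theorem 2.** *If $f$ is nilpotent, then $\mathcal P(S)$ is exponentially stable. Otherwise, $\mathcal P(S)$ is not stable.*

*Proof.* *The nilpotent case.* Consider a signal that solves the ideal network for all times. Suppose $\varphi(t_0)\ne0$, and use the subscript $k$ for quantities at time $t_0-kT$. By (9) and (10), each $w_k$ lies coordinatewise between $0$ and $2s_k$.

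The recursion (10) maps zero to zero, so $\Psi(\hat\varphi_k)\neq0$ for all $k\ge1$. Hence $\bar s_k\ne0$, where $\bar s_k$ is formed from $\hat\varphi_k$. This forces $c_k\ne0$ and $s_k\ne0$, both with the sign of $\theta_k$.

Fix $k\ge2$. By oddness we may take this sign to be positive. Then

$$
\hat c_k=\min(c_k,\theta_k),\qquad \bar s_k=\min(s_k,\hat c_k).
$$

Since $c_{k-1}\ne0$, (9) gives $\hat c_k>2\bar s_k$. It follows that $\bar s_k=s_k$ and $\theta_k>2s_k$, so $\bar w_k=w_k$. Thus clipping has not altered the encoded point $\zeta_k=w_k/s_k-\mathbf 1$.

Since $s_{k-1}\ne0$, (9) now gives $\zeta_k\ne0$ and $\zeta_{k-1}=f^n(\zeta_k)$. Therefore

$$
f^{n(k-2)}(\zeta_k)=\zeta_2\ne0\qquad\text{for every }k\ge2,
$$

which contradicts nilpotence.

Hence $\varphi\equiv0$, and the clipper outputs vanish. Cutting the loop at these outputs leaves an acyclic network, so all messages vanish. By Lemma 3, the ideal network is exponentially stable. By Lemmas 1 and 2, the actual platoon with small initial errors follows the ideal network from time $N$ on. It is therefore exponentially stable.

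*The non-nilpotent case.* Given $k\ge1$, choose $\zeta\in[-1,1]^n$ with $f^{kn}(\zeta)\ne0$. Such a point exists because $f$ maps into this cube. By (8), $K\|f^{jn}(\zeta)\|_1\ge2$ for $0\le j<k$.

Give every vehicle except the registers zero initial error. Give each register an initial acceleration $a(0)$, and choose its position and velocity errors so that its zero-input response has zero output error at step $H$. Slot $m$ of its initial message is then

$$
\Delta t^2\big(a(H-2)+2a(H-1)\big),\qquad a(l)=(1-\Delta t/\tau)^l\,a(0).
$$

This is a fixed positive multiple of $a(0)$, so it can be assigned freely.

All terminal errors are zero, and the strong links into and out of each register have length 1. Lemma 2 therefore applies from time 0, as long as the errors remain small. Extend all messages by zero to negative times. The ideal laws then hold throughout, except for the assignment of the register messages at time 0.

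The vector $\varphi(2)$ consists of the assigned slots divided by $1+b$. For any $\varepsilon>0$, we can thus arrange

$$
\varphi(2)=\varepsilon\,(K',\,1,\,\zeta+\mathbf 1).
$$

All other values of $\varphi$ obey (10). In particular, $\varphi$ vanishes except at the times $2+jT$, $j\ge0$. We claim that

$$
\varphi(2+jT)=\varepsilon(2G)^j\big(K',\,1,\,f^{jn}(\zeta)+\mathbf 1\big),\qquad 0\le j\le k. \tag{11}
$$

Suppose this holds up to some $j<k$. The earlier values of $c$ are at most $1/(2G)\le\varepsilon_0$ times the current one. By (7), $\theta\ge\varepsilon_0K's\ge3s$. So $s$ and $w$ are not clipped, and $\hat c\ge3s$. Equations (9) and (10) give (11) for $j+1$.

Every message is obtained from the clipper outputs and the initial register messages through a fixed acyclic network of Lipschitz maps. Hence $E(t)\le C\varepsilon(2G)^k$ for $t\le2+kT$, with $C$ independent of $k$, $\zeta$, and $\varepsilon$. Take $\varepsilon=\varepsilon_1(2G)^{-k}$, where the constant $\varepsilon_1>0$ is small enough for Lemma 2 to apply throughout this interval.

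At time $2+kT$, the first clipper input is the backward image of a pure signal. Its slot 1, which becomes an actual position error, equals

$$
\Big(\frac b{1+b}\Big)^{m-2}K'\varepsilon(2G)^k\ \ge\ 2^{-m}K'\varepsilon_1 . \tag{12}
$$

This lower bound is independent of $k$, while the initial errors tend to zero as $k\to\infty$. The platoon is not stable. ∎

**Theorem 3.** *Fix $H\ge6$, $0<\omega\le\Delta t/10$, a rational $\eta\in[2/3,1)$, and common values of $\tau_i,\mathcal U_i,r_i,\delta_i$. Consider the platoons in which*

- *each follower hears its immediate predecessor and at most three other vehicles;*
- *every $q_{ij}$ lies in $\{1,100,101\}$;*
- *every headway lies in $\{0,\eta\Delta t,\Delta t,\Delta t/\eta\}$.*

*For this family, each of stability, asymptotic stability, and exponential stability is undecidable.*

*Proof.* The platoon $\mathcal P(S)$ belongs to the family and is computable from $S$. By Theorem 2, each of the three properties holds for $\mathcal P(S)$ exactly when $f$ is nilpotent. Apply Lemma 6. ∎

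**Remark 3.** For $H\ge6$ and $\omega\le\Delta t/10$, the headway threshold in Theorem 1 is sharp. If the smallest permitted positive headway is $\Delta t$, every platoon is asymptotically stable. If it is any smaller positive number, stability is undecidable, because $\eta$ can be taken arbitrarily close to 1. There is no conflict with [5], since $\mathcal P(S)$ violates its weight condition.

String stability asks how error amplification grows with $N$. Define the *peak gain* of a platoon as the limit superior, as the initial state errors tend to zero, of the largest position error over all vehicles and times divided by the largest initial state error. It is finite for every exponentially stable platoon.

**Theorem 4.** *No computable function of $N$ bounds the peak gains of the exponentially stable platoons in the family of Theorem 3.*

*Proof.* Suppose $\Gamma(N)$ is such a bound. Given $S$ with $S^n=0$, construct $\mathcal P(S)$ and let $N$ be its number of followers. Then $b\le3N/2$.

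If $k\ge1$ and $f^{kn}$ is not identically zero on $[-1,1]^n$, the trajectory (11) exists for all small $\varepsilon$. Its initial errors are at most a constant times $(1+b)K'\varepsilon$. By (12), the peak gain is at least $2^k/(C_0N)$, where the integer $C_0$ depends only on the fixed parameters.

Compute $k\ge1$ with $2^k>C_0N\Gamma(N)$. If $f$ is nilpotent, then $\mathcal P(S)$ is exponentially stable, so $f^{kn}$ must vanish on the cube. Conversely, if $f^{kn}$ vanishes on the cube, then $f$ is nilpotent. Whether this rational piecewise affine map vanishes on the cube can be decided by finitely many linear programs. This contradicts Lemma 6. ∎

## V. CONCLUSIONS

For the DMPC algorithm of [5] with vehicle-dependent headways, no algorithmically checkable condition characterizes local stability on arbitrary topologies. With a weighted $\ell_1$ norm of small velocity weight and a horizon of at least six steps, the obstruction appears exactly when positive headways shorter than one timestep are permitted. Without such headways, all positive weights are stabilizing, and small planned position errors do not grow once the terminal constraints have settled. With them, stability is undecidable, and even stable platoons admit no computable bound on error amplification.

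Several cases remain open. The undecidability proof uses large, specially designed topologies and several headway values. It does not cover a single common headway or the nearest-neighbor bidirectional topology. Apart from Remark 1, the results require a small velocity weight, so they do not settle the time headway experiments of [5], which use $\omega=1$ and $\Delta t=0.1$. It would also be useful to know whether Theorem 1 extends to the Euclidean norm or to large errors, where the quadratic input cost can no longer be treated as a small perturbation.
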